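# Near-optimal $\mathcal H_2$-norm transmission switching in planar and minor-free power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the choice of $k$ out of $m$ dispatchable lines that minimizes the squared $\mathcal H_2$-norm synchronization metric of a lossless linearized grid with fixed line weights. For planar and minor-free grids with a uniform disturbance-to-damping ratio, a deterministic algorithm comes within a factor $1+\delta$ of the best $k$-line topology by switching on at most $k+\varepsilon(m-k)$ lines. For fixed $\varepsilon$, its running time is quasi-polynomial in the grid size, the spread of the line weights and $1/\delta$. The output weights are arbitrary, and the undispatchable lines need only connect the grid. For non-uniform ratios, the factor is multiplied by the quotient of the largest and smallest ratio. Unless NP has quasi-polynomial algorithms, this quotient cannot be improved, and neither the spare lines nor the restriction on the graph can be dropped. The main tool is a low-rank separator theorem for inverse Laplacians of weighted minor-free graphs.

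## 1. Introduction

As inverters displace synchronous machines, network topology is attracting attention as a control resource (Han et al., 2026). Han and Hill (2020) proposed to switch on lines so as to reduce an $\mathcal H_2$ norm that measures line angle differences and generator frequencies. They bounded this norm on both sides by a Laplacian trace and selected lines one at a time by sensitivity. They described the problem as NP-hard and gave no guarantee for their method. How closely the best topology can be approached remained open.

Existing guarantees cover other regimes. Deka et al. (2017) analyse greedy designs, and Bhela et al. (2021) give mixed-integer formulations. General bounds for greedy selection deteriorate when the candidate lines are strong (Bian et al., 2017). Convex relaxation gives a factor $1+\varepsilon$ when the budget is much larger than an effective dimension (Dereziński et al., 2019), but in a sparse grid this dimension can be comparable to the number of candidates. For a single effective resistance, Chan et al. (2019) obtain a constant factor with identical lines and an approximation scheme on series-parallel graphs. For the Kirchhoff index with freely placed unit lines, Yalamanchili and Bhaskara (2026) obtain a constant factor and an additive constant with $(2+\varepsilon)k$ lines. We know of no earlier approximation scheme for planar grids, even with spare lines.

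The difficulty is that every line interacts with every other, while a planar grid with $n$ lines may need about $\sqrt n$ buses to separate it. We show that far fewer numbers describe the interaction across a suitable *thick* separator. The contributions are threefold:

- In a weighted minor-free grid, any set of dispatchable lines splits into two balanced groups and a small buffer, so that the groups interact through matrices of polylogarithmic approximate rank (Theorem 5). The closest results concern elliptic operators on Euclidean domains (Bebendorf and Hackbusch, 2003; Bebendorf, 2016). No geometry is assumed here.
- For fixed line weights and a uniform disturbance-to-damping ratio, this yields a quasi-polynomial $(1+\delta)$-approximation on minor-free grids that uses $\varepsilon(m-k)$ spare lines (Theorem 7).
- For non-uniform ratios, the gap between the two bounds of Han and Hill is exactly the approximation threshold in this setting, unless NP has quasi-polynomial algorithms (Corollary 8 and Theorem 10).

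These are complexity results. The exponents are large, and no practical speed is claimed.

## 2. Dynamic Models

Consider a lossless grid $\mathcal G(\mathcal V,\mathcal E)$ that includes the internal buses of generators and has $n=|\mathcal E|$ lines. Parallel lines are allowed. The set $\mathcal E$ consists of undispatchable lines $\mathcal E_{\rm u}$, which connect all buses, and $m\ge2$ dispatchable lines $\mathcal E_{\rm s}$ between load buses. One generator bus is the angle reference, and its coordinate is deleted from all vectors and matrices.

Line $e=(i,j)$ has incidence vector $a_e$ and weight $w_e=V_iV_jb_{ij}\cos(\theta_i^0-\theta_j^0)>0$. Let $U=\max_e w_e/\min_e w_e$.

**Assumption 1.** The weights $w_e$ do not depend on which lines are switched on.

This is exact for the DC model, and the sensitivity formula of Han and Hill also holds the operating point fixed. Remark 2 treats a moving operating point.

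When $S\subseteq\mathcal E_{\rm s}$ is switched on, their linearized structure-preserving model reads

$$M\ddot\theta+D\dot\theta+L_S\theta=\Lambda^{1/2}u,\qquad L_S=\sum_{e\in\mathcal E_{\rm u}\cup S}w_ea_ea_e^T. \tag{1}$$

The diagonal matrices $M$, $D$ and $\Lambda$ contain the inertias $m_i$, dampings $d_i>0$ and disturbance strengths $\Lambda_i>0$. Load buses have $m_i=0$.

In Sections 4 and 5, $\mathcal G$ has no $K_h$ minor, where $h\ge4$. That is, it does not contain $h$ disjoint, connected and pairwise adjacent sets of buses. Planar grids satisfy this with $h=5$.

## 3. Synchronization performance metrics

Let $G_S$ be the transfer matrix from $u$ to an output whose squared length is

$$\theta^TQ\theta+\sum_{i:\,m_i>0}W_{2,i}\dot\theta_i^2,\qquad Q=\sum_{e\in\mathcal E}W_{1,e}a_ea_e^T.$$

The output weights are arbitrary positive numbers. As in the algorithm of Han and Hill, an open line keeps its output weight. Put

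$$J(S)=\operatorname{Tr}(QL_S^{-1}),\qquad c_\omega=\sum_{i:\,m_i>0}W_{2,i}/m_i,$$

and let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest of the ratios $\Lambda_i/d_i$. Theorem 1 of Han and Hill (2020) states that

$$\tfrac12\underline\lambda\,(J(S)+c_\omega)\le\|G_S\|_{\mathcal H_2}^2\le\tfrac12\overline\lambda\,(J(S)+c_\omega). \tag{2}$$

**Problem 1.** Given $1\le k\le m$, find $S\subseteq\mathcal E_{\rm s}$ with $|S|=k$ that minimizes $\|G_S\|_{\mathcal H_2}^2$.

Denote the minimum by $\mathrm{OPT}_k$, and let $J_k^*=\min_{|S|=k}J(S)$. Switching on a line never increases $J$. Write $L=L_{\mathcal E_{\rm s}}$ and $J_{\rm all}=J(\mathcal E_{\rm s})$, and define the interaction matrices

$$Y_{ee'}=\sqrt{w_ew_{e'}}\,a_e^TL^{-1}a_{e'},\qquad Z_{ee'}=\sqrt{w_ew_{e'}}\,a_e^TL^{-1}QL^{-1}a_{e'}.$$

Submatrices are written $Y[A,B]$, with $Y[A]=Y[A,A]$. If $T$ is the set of lines left open, the Woodbury identity gives

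$$j(T):=J(\mathcal E_{\rm s}\setminus T)=J_{\rm all}+\operatorname{Tr}\big(Z[T](I-Y[T])^{-1}\big). \tag{3}$$

In Sections 4 and 5 we scale the line weights into $[2,2U]$ and scale $Q$ so that $J_{\rm all}=1$. Then $Q\preceq L$. The letter $C$ denotes absolute constants, and "poly" denotes a bound $(nU)^{O(1)}$. Running times count arithmetic operations.

## 4. Impact of network structure on the interaction of lines

The plan is to add fictitious shunts that make the inverse Laplacian decay very fast between two large groups of lines, while substantially changing only a few modes. Repeated failure to do so will produce a $K_h$ minor.

### 4.1 Shunts and paths

Fix $P\subseteq\mathcal E_{\rm s}$ with $s=|P|$. In the grid with all lines on, halve the weight of each $e\in P$ and add a new bus, also called $e$, joined to both ends of $e$ with weight $w_e$. Since $h\ge4$, this creates no $K_h$ minor.

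Let $\hat L$ be the new reduced Laplacian. Eliminating the new buses restores $L$, so $\hat L^{-1}$ agrees with $L^{-1}$ on the old buses. The order of $\hat L$ is at most $2n$, and its nonzero off-diagonal entries are at most $-1$. Also $\|\hat L\|\le8nU$, and the entries of $\hat L^{-1}$ lie in $[0,2n]$.

For a diagonal shunt matrix $K\succeq0$, define

$$\Gamma^K=(\hat L+K)^{-1},\qquad \Psi(K)=\log\frac{\det(\hat L+K)}{\det\hat L}-\operatorname{Tr}(K\Gamma^K).$$

We use three standard facts about $\Gamma=\Gamma^K$.

- **(F1)** Every principal submatrix of $\hat L+K$ has an entrywise nonnegative inverse.
- **(F2)** For a bus set $X$, the matrix $\Gamma-\Gamma[\cdot,X]\Gamma[X]^{-1}\Gamma[X,\cdot]$ is the inverse of $(\hat L+K)[X^c]$, padded with zeros. The matrix $\Gamma[X]^{-1}$ is the Schur complement of $\hat L+K$ onto $X$. Its off-diagonal entries are nonpositive, and $\Gamma[X]^{-1}\Gamma[X,\cdot]$ is entrywise nonnegative.
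- **(F3)** We have $\Gamma_{ab}=\sum_\gamma w(\gamma)\det\Gamma[\gamma]$. The sum is over simple paths from $a$ to $b$ that avoid the reference bus, and $w(\gamma)$ is the product of $-\hat L_{xy}$ along $\gamma$. The same formula holds for inverses of principal submatrices.

Fact (F3) follows from cofactor expansion and Jacobi's identity (Jones and West, 2005).

Fix $N\ge1$ and $\tau\ge3\log(8nU)$. Given a partition $P=A\cup B$ and positive numbers $(\alpha_a)_{a\in P}$, give each simple path $\gamma$ from $a\in A$ to $b\in B$ the mass

$$\mu(\gamma)=\alpha_a\alpha_b\,w(\gamma)\det\Gamma[\gamma].$$

Let $\alpha_A$ and $\alpha_B$ be the restrictions of $\alpha$, padded with zeros. By (F3), the total mass is $|\mu|=\alpha_A^T\Gamma\alpha_B$. Let $\mu_a$ be the mass of the paths with an end at $a$, and put $f=\Gamma\alpha_A$ and $g=\Gamma\alpha_B$.

**Lemma 1.** (Choice of shunts) Given $A$, $B$ and shunts $K_0$, one can find shunts $K\succeq K_0$ and numbers $\alpha_a\le e^\tau$, in time polynomial in $n$, $N$ and $\tau$, such that

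1. $\Psi(K)\le\Psi(K_0)+2N\tau$;
2. for every $a\in P$, $\mu_a\le2/s$, and $\mu_a\ge1/(2s)$ unless $\alpha_a>e^\tau/2$;
3. for every bus $x$, $Nf_xg_x\le(\Gamma K\Gamma)_{xx}+\Gamma_{xx}/(2n)$.

In particular, $|\mu|=\frac12\sum_a\mu_a\le1$.

*Proof.* Start from $K=K_0$ and $\alpha_a=(2n)^{-2}$, and consider

$$\Phi=|\mu|-\frac1s\sum_{a\in P}\log\alpha_a+\frac{\Psi(K)}N.$$

Initially $\Phi\le\tau+\Psi(K_0)/N$. As long as all $\alpha_a\le e^\tau$, we have $\Phi\ge-\tau+\Psi(K)/N$.

If $\mu_a>2/s$, halve $\alpha_a$. If $\mu_a<1/(2s)$ and $\alpha_a\le e^\tau/2$, double $\alpha_a$. Either step lowers $\Phi$ by at least $1/(6s)$.

If condition 3 fails at $x$, add $\sigma/\Gamma_{xx}$ to $K_{xx}$, where $\sigma=1/(4n)$. By the Sherman–Morrison formula, $|\mu|$ falls by $\frac\sigma{1+\sigma}f_xg_x/\Gamma_{xx}$, and $\Psi$ rises by

$$\log(1+\sigma)-\frac\sigma{1+\sigma}+\frac\sigma{1+\sigma}\frac{(\Gamma K\Gamma)_{xx}}{\Gamma_{xx}}\le\frac\sigma{1+\sigma}\Big(\sigma+\frac{(\Gamma K\Gamma)_{xx}}{\Gamma_{xx}}\Big).$$

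So $\Phi$ falls by at least $\sigma^2/(2N)$.

Since $\Psi$ never decreases, $\Phi$ can fall by at most $2\tau$ in total. The process therefore stops after polynomially many steps, with conditions 2 and 3 satisfied. The two bounds on $\Phi$ give condition 1. ∎

For two measures on paths, let $\Xi(\mu,\mu')$ be the sum of $\mu(\gamma)\mu'(\gamma')$ over all pairs of paths that share a bus. The next lemma is the key estimate. The penalty $\Psi$ was suggested by the role of the squared Green function in random-walk intersections (Lyons et al., 2003).

**Lemma 2.** (Few crossings) Let $(\mu,K)$ and $(\mu',K')$ be outputs of Lemma 1, possibly for different partitions, with $K\preceq K'$. Then $\Xi(\mu,\mu')\le4\tau/N$.

*Proof.* Let $X$ be the bus set of a path, and write $\Gamma=\Gamma^K$. The padded inverse in (F2) is $\preceq\Gamma$, so its principal minors are at most those of $\Gamma$. Applying (F3) to it bounds from below the mass of the paths that avoid $X$. Hence

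$$\mu\{\gamma:\gamma\cap X\ne\emptyset\}\le f[X]^T\Gamma[X]^{-1}g[X].$$

As $X$ is connected, $g[X]$ is either zero or strictly positive. In the first case the mass is zero.

In the second case put $c_x=(\Gamma[X]^{-1}g[X])_x/g_x$, which is nonnegative by (F2). The symmetric matrix $R=\Gamma[X]^{-1}-\operatorname{diag}(c)$ has nonpositive off-diagonal entries and annihilates $g[X]$. Therefore

$$z^TRz=\sum_{x<y}|R_{xy}|\,g_xg_y\,(z_x/g_x-z_y/g_y)^2\ge0,$$

so $\operatorname{diag}(c)\preceq\Gamma[X]^{-1}$. Condition 3 and $|X|\le2n$ now give

$$f[X]^T\Gamma[X]^{-1}g[X]=\sum_{x\in X}c_xf_xg_x\le\frac1N\Big(1+\operatorname{Tr}\big(\Gamma[X]^{-1}(\Gamma K\Gamma)[X]\big)\Big).$$

The function $\psi(t)=-\log\det\Gamma^{tK}[X]$ is concave, because Schur complements are matrix concave and $\log\det$ is concave and increasing. The trace above equals $\psi'(1)$, which is at most $\psi(1)-\psi(0)$. Since $K\preceq K'$, in both cases

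$$\mu\{\gamma:\gamma\cap X\ne\emptyset\}\le\frac{1+\log r(X)}N,\qquad r(X)=\frac{\det\Gamma^0[X]}{\det\Gamma^{K'}[X]}\ge1. \tag{4}$$

By (F3) for $\Gamma^0$,

$$\sum_{\gamma'}\mu'(\gamma')r(\gamma')\le s^2e^{2\tau}\cdot2n\le e^{3\tau}.$$

Sum (4) against $\mu'$, using $1+\log r\le3\tau+re^{-3\tau}$ and $|\mu'|\le1$. The result is at most $(3\tau+1)/N$. ∎

### 4.2 Screening in minor-free grids

The next lemma adapts the crossing argument of Biswal et al. (2010). It uses the following theorem of Leighton and Rao (1999). In a capacitated graph on $s\ge2$ nodes, let $\varphi$ be the largest amount that can be routed simultaneously between all pairs. Then a nontrivial cut $(X,X^c)$ of capacity at most $C\varphi|X||X^c|\log s$ can be found in polynomial time.

**Lemma 3.** (Balanced cuts) Let $s\ge2h^4$, and let $\nu$ be a measure on paths with distinct ends in $P$. From the masses joining each pair, one can find in polynomial time a partition $P=A\cup B$ with $|A|,|B|\ge s/3$ such that the paths joining $A$ to $B$ have mass at most $Ch^2\sqrt{\Xi(\nu,\nu)}\log s$.

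*Proof.* Write $\Xi=\Xi(\nu,\nu)$. Take $P'\subseteq P$ of size $s'>2s/3$, and use the masses joining its pairs as capacities. We claim that

$$\varphi\le2h^2\sqrt\Xi/s'^2. \tag{5}$$

Suppose not. To sample a *route* between distinct $a,b\in P'$, choose a path of their flow with probability proportional to its amount. Then replace each of its links by a grid path with the same ends, drawn proportionally to $\nu$. If $a=b$, the route is empty.

For independent uniform $a$ and $b$, the expected number of uses of $\gamma$ is at most $2\nu(\gamma)/(s'^2\varphi)$. Two independent routes therefore meet with probability at most $4\Xi/(s'^4\varphi^2)<h^{-4}$.

Choose independent uniform points $x_i$ and $y_{ij}=y_{ji}$ of $P'$, for distinct $i,j\le h$. Sample a route $R_{ij}$ from $x_i$ to $y_{ij}$. The points are distinct with probability greater than $1/2$, because $s'>h^4$. There are fewer than $h^4/2$ pairs of routes. So there is an outcome with distinct points in which $R_{ij}$ and $R_{i'j'}$ are disjoint unless $i=i'$ or $\{i,j\}=\{i',j'\}$.

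In this outcome $x_j\notin R_{ij}$, because $x_j$ lies on $R_{jl}$ for a third index $l$. For $i<j$, stop $R_{ji}$ just before it first meets $R_{ij}$. The unions of the routes leaving each $x_i$ are then disjoint, connected and pairwise adjacent. This is a $K_h$ minor, which proves (5).

By Leighton and Rao, we can find a nonempty $X\subset P'$ with $|X|\le s'/2$ whose cut in $P'$ has capacity at most $Ch^2\sqrt\Xi\,(|X|/s)\log s$. Start from $P'=P$ and remove such sets until at most $2s/3$ points remain. More than $s/3$ remain, and summing the cut capacities proves the lemma. ∎

**Proposition 4.** (Screening) Let $s\ge2h^4$. In time polynomial in $n$ and $\tau$, one can find shunts $K$ and disjoint sets $A',B'\subseteq P$, each of size at least $s/6$, such that

$$\Psi(K)=O(h^4\tau^2\log^7n),\qquad \Gamma^K_{ab}\le e^{-2\tau}\quad(a\in A',\ b\in B').$$

*Proof.* The argument is a cut-matching game with an entropy bound, in the spirit of Khandekar et al. (2007). Put $t_0=\lfloor24\log_2s\rfloor+1$ and $N=Ch^4\tau\log^6n$, with $C$ large. Start with zero shunts.

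In round $i\le t_0$, apply Lemma 3 to $\nu=\sum_{i'<i}\mu^{(i')}$ to obtain a partition $(A_i,B_i)$. Then apply Lemma 1 to this partition and the current shunts, obtaining $\mu^{(i)}$ and new shunts.

The shunts only increase, so Lemma 2 gives $\Xi(\nu,\nu)\le4t_0^2\tau/N$. By the choice of $N$, each partition separates the ends of earlier paths of total mass at most $1/(24t_0)$.

Suppose that $|\mu^{(i)}|>1/12$ in all $t_0$ rounds. Let $\xi_i$ indicate whether a uniform point of $P$ lies in $A_i$. The partitions after round $i$ divide $P$ into cells $X$, and the paths of $\mu^{(i)}$ with both ends in one cell have mass at least $1/24$. The binary entropy of $p$ is at least $2\min(p,1-p)$ bits. Since $\mu^{(i)}_a\le2/s$, the conditional entropy satisfies

$$H(\xi_i\mid\xi_{i+1},\dots,\xi_{t_0})\ge\sum_X\frac2s\min\big(|X\cap A_i|,|X\cap B_i|\big)\ge\frac1{24}.$$

The chain rule gives $t_0/24\le\log_2s$, a contradiction.

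Stop at a round with $|\mu^{(i)}|\le1/12$. On each side, at most $s/6$ points have $\mu^{(i)}_a\ge1/(2s)$. Let $A'$ and $B'$ be the other points of the two sides. They satisfy $\alpha_a>e^\tau/2$, so $\alpha_a\alpha_b\Gamma^K_{ab}\le1/12$ gives the stated decay. Finally, $\Psi(K)\le2N\tau t_0$. ∎

### 4.3 Low rank across a buffer

**Theorem 5.** (Low-rank separators) Let $\mathcal G$ have no $K_h$ minor, and let $J_{\rm all}=1$. Let $P\subseteq\mathcal E_{\rm s}$ with $|P|\ge2$, let $q\ge1$ be an integer, let $0<\eta<1/2$, and put $\ell=\log(nU/\eta)$. In time polynomial in $n$, $q$ and $\ell$, one can find $q$ partitions $P=P_0\cup P_1\cup P_2$ such that

1. the $q$ buffers $P_0$ are pairwise disjoint;
2. in each partition, $1\le|P_1|,|P_2|\le\frac56|P|$;
3. in each partition, $Y[P_1,P_2]$ and $Z[P_1,P_2]$ are entrywise within $\eta$ of matrices of rank $O(h^4q^2\ell^{11})$.

*Proof.* If $|P|<2h^4$, split $P$ as evenly as possible with an empty buffer. Otherwise put $t=\lceil C_1\ell\rceil$, $\Delta=C_2\ell^2$ and $\tau=q\Delta$, where $C_1$ and then $C_2$ are large constants. Take $K$, $A'$ and $B'$ from Proposition 4. Write $\Gamma=\Gamma^K$ and $\Psi=\Psi(K)=O(h^4q^2\ell^{11})$.

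*The low-rank part.* Iterating $\Gamma^0=\Gamma+\Gamma K\Gamma^0$ gives

$$\Gamma^0=\sum_{i=0}^{t-1}(\Gamma K)^i\Gamma+\hat L^{-1/2}\Theta^t\hat L^{-1/2},\qquad \Theta=I-\hat L^{1/2}\Gamma\hat L^{1/2}. \tag{6}$$

The eigenvalues $y\in[0,1)$ of $\Theta$ satisfy

$$\Psi=\sum_y\big(-\log(1-y)-y\big)\ge\tfrac12\sum_y y^2.$$

So at most $8\Psi$ of them exceed $1/2$. The last term of (6) is therefore within $\mathrm{poly}\cdot2^{-t}$ in norm of a matrix of rank at most $8\Psi$.

Call a bus *exceptional* if $K_{xx}>8nU$. On nonzero vectors supported on these buses, the quadratic form of $K$ exceeds that of $\hat L$. By the min-max principle, there are at most $8\Psi$ exceptional buses.

Let $E$ be the sum in (6), with its exceptional rows and columns set to zero. Then

$$\|\Gamma^0-E-R\|\le\mathrm{poly}\cdot2^{-t}\quad\text{for some }R\text{ of rank at most }24\Psi. \tag{7}$$

*The decaying part.* Consider the Green distance

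$$d(x,y)=-\log\frac{\Gamma_{xy}}{\sqrt{\Gamma_{xx}\Gamma_{yy}}}\in[0,\infty].$$

It obeys the triangle inequality, since (F1) and (F2) give $\Gamma_{xz}\Gamma_{zy}\le\Gamma_{xy}\Gamma_{zz}$. Expanding the products in (6) and using $K_{zz}\Gamma_{zz}\le1$ gives

$$0\le E_{xy}\le t(2n)^te^{-d(x,y)}. \tag{8}$$

Put $d_0=\log(16nU)$. A non-exceptional bus has $\Gamma_{xx}\ge1/(\hat L+K)_{xx}\ge e^{-d_0}$. Hence non-exceptional points of $A'$ and $B'$ are at distance at least $2\tau-d_0\ge\tau$.

For adjacent non-exceptional buses, entry $(x,y)$ of $(\hat L+K)\Gamma=I$ gives $\Gamma_{xy}\ge e^{-d_0}\Gamma_{yy}$. The same holds with $x$ and $y$ exchanged, so $d(x,y)\le d_0$.

*The partitions.* Define $\phi$ on $P$ to be $0$ on $A'$ and $\tau$ on $B'$. Elsewhere, let it be the distance to the non-exceptional part of $A'$, capped at $\tau$. The distance to an empty set is infinite. Then $|\phi(e)-\phi(e')|\le d(e,e')$ for non-exceptional $e$ and $e'$. For $i=1,\dots,q$, take

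$$P_1=\{\phi\le(i-1)\Delta\},\qquad P_2=\{\phi\ge i\Delta\}.$$

Properties 1 and 2 follow.

Extend $Q$ and the vectors $a_e$ by zeros. By (7), $\Gamma^0Q\Gamma^0$ is within $\mathrm{poly}\cdot2^{-t}$ of $EQE$ plus a matrix of rank at most $48\Psi$.

Let $e\in P_1$ and $e'\in P_2$ be non-exceptional, so that $d(e,e')\ge\Delta$. The ends of a line are adjacent to its new bus, and $Q_{xy}=0$ unless $x$ and $y$ are equal or adjacent. So (8) and the triangle inequality give

$$|a_e^TEa_{e'}|+|a_e^TEQEa_{e'}|\le\mathrm{poly}\cdot t^2(2n)^{2t}e^{3d_0-\Delta}.$$

The rows and columns of exceptional lines add at most $8\Psi$ to the rank. The choice of $C_1$ and $C_2$ makes the total error in each entry of $Y$ and $Z$ at most $\eta$. ∎

**Remark 1.** The rank depends on $U$ and $1/\eta$ only through their logarithms. This is what permits dispatchable lines that are much stronger than the undispatchable network. Opening them amplifies errors only by a factor polynomial in $nU$.

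## 5. Decomposition-based transmission switching approach

### 5.1 Summaries of partial decisions

Put $p=\lceil\log_{6/5}m\rceil$ and $q=\lceil p/\varepsilon\rceil$. A sequence $(i_1,\dots,i_p)\in\{1,\dots,q\}^p$ defines a binary tree with root $\mathcal E_{\rm s}$. A node $P$ at depth $l-1$ with $|P|\ge2$ has as children the sets $P_1$ and $P_2$ of partition number $i_l$ in Theorem 5. The leaves are single lines, and they form the set $F$ of *free* lines. All buffer lines will be switched on.

For a node $P$, the set $F\setminus P$ is covered by the siblings of $P$ and of its ancestors. Apply Theorem 5 to these at most $p$ blocks. A singular value decomposition then gives a matrix $B_P$ with $r=O(ph^4q^2\ell^{11})$ orthonormal columns such that

$$\big\|(I-B_PB_P^T)\big[\,Y[P,F\setminus P]\ \ \ Z[P,F\setminus P]\,\big]\big\|\le2n\eta. \tag{9}$$

For $T\subseteq P\cap F$, let $H_T$ be $(I-Y[T])^{-1}$, padded with zeros to the index set $P$. The *summary* of $T$ is

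$$\Big(\operatorname{Tr}(Z[P]H_T),\quad B_P^TH_TB_P,\quad B_P^TH_TZ[P]H_TB_P\Big).$$

**Lemma 6.** All entries of a summary are at most poly in absolute value. If the summaries of $T,\tilde T\subseteq P\cap F$ agree entrywise within $\eta$, then

$$|j(T\cup T')-j(\tilde T\cup T')|\le\mathrm{poly}\cdot\eta\qquad\text{for every }T'\subseteq F\setminus P.$$

*Proof.* We have $\|Y\|\le1$, and $\|Z\|\le1$ because $Q\preceq L$. For every set $X$ of dispatchable lines, the eigenvalues of $I-Y[X]$ are at least $\lambda_{\min}(L^{-1}L_\emptyset)\ge1/\mathrm{poly}$, since $\mathcal E_{\rm u}$ connects the grid. This proves the first claim.

Write $y=Y[P,T']$ and $z=Z[P,T']$. Block inversion in (3) gives

$$j(T\cup T')=1+\operatorname{Tr}(Z[P]H_T)+\operatorname{Tr}(\Sigma_T^{-1}\Omega_T),$$

where

$$\Sigma_T=I-Y[T']-y^TH_Ty,$$

$$\Omega_T=Z[T']+y^TH_Tz+z^TH_Ty+y^TH_TZ[P]H_Ty.$$

By (9), projecting $y$ and $z$ onto the columns of $B_P$ changes these matrices by at most $\mathrm{poly}\cdot\eta$. After projection they depend on $T$ only through its summary. Hence $\Sigma_T-\Sigma_{\tilde T}$ and $\Omega_T-\Omega_{\tilde T}$ have norm at most $\mathrm{poly}\cdot\eta$.

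The matrix $\Sigma_T^{-1}$ is a block of $(I-Y[T\cup T'])^{-1}$, so its norm is at most poly, and likewise for $\tilde T$. The identity $\Sigma_T^{-1}-\Sigma_{\tilde T}^{-1}=\Sigma_T^{-1}(\Sigma_{\tilde T}-\Sigma_T)\Sigma_{\tilde T}^{-1}$ completes the proof. ∎

### 5.2 Transmission switching approach

**Algorithm 1.** *Input:* the grid, $k$, $\varepsilon$ and $\delta$. *Output:* the lines to switch on.

1. Set $\eta=\delta(nU)^{-C}$ with $C$ large. Carry out steps 2–4 for every sequence in $\{1,\dots,q\}^p$.
2. Build the tree, and give each leaf $\{e\}$ the list consisting of $\emptyset$ and $\{e\}$.
3. At each internal node, working upward, form all unions of one set from each child's list.
4. Round their summaries down to multiples of $\eta$. For each rounded summary, keep one set of largest size in the node's list.
5. Among all sets $T$ in the root lists with $|T|\ge(1-\varepsilon)(m-k)$, choose one that minimizes $j(T)$. Return $S=\mathcal E_{\rm s}\setminus T$.

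Step 1 is a form of the shifting technique of Baker (1994).

**Theorem 7.** (Approximation scheme) Let Assumption 1 hold, let $\mathcal G$ have no $K_h$ minor, and let $0<\varepsilon,\delta<1/2$. Algorithm 1 returns a set $S$ with

$$|S|\le k+\varepsilon(m-k),\qquad J(S)\le J_k^*+\delta J_{\rm all}\le(1+\delta)J_k^*,$$

in time

$$\exp\Big(\big(h\,\varepsilon^{-1}\log(nU/\delta)\big)^{O(1)}\Big).$$

*Proof.* Let $T^*$ have size $m-k$ and $j(T^*)=J_k^*$. Draw the sequence uniformly at random. Given the earlier indices, a line enters a buffer at the next level with probability at most $1/q$. So it fails to be free with probability at most $p/q\le\varepsilon$. For some sequence, therefore,

$$|T^*\cap F|\ge(1-\varepsilon)(m-k).$$

Moreover $j(T^*\cap F)\le J_k^*$, by monotonicity of $J$.

Fix this sequence, and let $\eta'=\mathrm{poly}\cdot\eta$ be the bound in Lemma 6. We claim that for every node $P$ and every $T\subseteq P\cap F$, the list of $P$ contains a set $\tilde T$ with $|\tilde T|\ge|T|$ and

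$$|j(\tilde T\cup T')-j(T\cup T')|\le(|P|-1)\eta'\qquad\text{for all }T'\subseteq F\setminus P.$$

This is clear at a leaf. At an internal node, replace $T\cap P_1$ and then $T\cap P_2$ using the induction hypothesis. Then replace the resulting union by the set kept in step 4, using Lemma 6. No replacement reduces the size. The errors sum to at most $(|P_1|+|P_2|-1)\eta'$, which proves the claim.

Apply the claim at the root to $T^*\cap F$. The choice of $\eta$ ensures $m\eta'\le\delta$, which gives the stated bounds.

There are $q^p$ sequences. By Lemma 6, each list has at most $(\mathrm{poly}/\eta)^{2r^2+1}$ members. The running time follows. ∎

**Corollary 8.** (The $\mathcal H_2$ norm) Under the hypotheses of Theorem 7, for arbitrary inertias, dampings and disturbance strengths,

$$\|G_S\|_{\mathcal H_2}^2\le(1+\delta)\,(\overline\lambda/\underline\lambda)\,\mathrm{OPT}_k.$$

*Proof.* Apply the upper bound in (2) to $S$ and the lower bound to an optimal set. ∎

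The budget can be met exactly if the running time may depend on $m/k$ and on the relative line strength $\chi=\max_{e\in\mathcal E_{\rm s}}w_ea_e^TL_\emptyset^{-1}a_e$.

**Corollary 9.** (Exact budget) Under the hypotheses of Theorem 7, one can find a set $S$ of exactly $k$ lines with

$$J(\emptyset)-J(S)\ge(1-\varepsilon)\big(J(\emptyset)-J_k^*\big)-\delta J_{\rm all}.$$

The running time is that of Theorem 7, with $\varepsilon$ replaced by $\varepsilon'=\varepsilon k/((1+\chi)m)$.

*Proof.* Run Algorithm 1 with $\varepsilon'$. If it returns fewer than $k$ lines, add arbitrary ones. For any $S$, the Sherman–Morrison formula gives

$$\sum_{e\in S}\big(J(S\setminus e)-J(S)\big)\le(1+\chi)\operatorname{Tr}\big(QL_S^{-1}(L_S-L_\emptyset)L_S^{-1}\big)\le(1+\chi)\big(J(\emptyset)-J(S)\big).$$

The second inequality follows by diagonalizing $L_S$ and $L_\emptyset$ simultaneously. While $|S|>k$, opening the least useful line thus loses at most a fraction $(1+\chi)/k$ of the improvement. At most $\varepsilon'm$ lines need to be opened. ∎

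**Remark 2.** Suppose the power flow is solved anew for each topology, and all lines in service always have angle differences at most $\vartheta<\pi/2$. Then each weight lies between $V_iV_jb_{ij}\cos\vartheta$ and $V_iV_jb_{ij}$. Running Algorithm 1 with the latter weights gives Corollary 8 with an additional factor $1/\cos\vartheta$.

## 6. Hard Examples

This section shows that the spare lines, the restriction on the graph and the factor $\overline\lambda/\underline\lambda$ are all needed.

**Theorem 10.** (Limits) Unless NP-complete problems can be solved in quasi-polynomial time, no quasi-polynomial algorithm does any of the following, even under Assumption 1 and with $U$ polynomial in $n$.

- **(a)** On planar grids with $\overline\lambda=\underline\lambda$, find $k$ lines with $\|G_S\|_{\mathcal H_2}^2\le n^c\,\mathrm{OPT}_k$, for a fixed $c\ge0$.
- **(b)** On arbitrary grids with $\overline\lambda=\underline\lambda$, achieve the same bound with at most $k+\varepsilon_0(m-k)$ lines, where $\varepsilon_0>0$ is an absolute constant.
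- **(c)** On planar grids with $\overline\lambda/\underline\lambda=\rho$, find a set of any size with $\|G_S\|_{\mathcal H_2}^2\le\rho'\,\mathrm{OPT}_k$, for fixed rationals $1\le\rho'<\rho$.

*Proof of (a) and (b).* Let $H$ be a connected graph with at least two edges, with a cyclic order of the edges at each vertex. Create one load bus for each vertex and one for each edge. Attach the reference generator to any bus by a line of weight 1. Add the following lines, where $\xi=n^{-\lceil c\rceil-4}$:

- a dispatchable line of weight 1 for each vertex–edge incidence;
- an undispatchable line of weight $\xi$ from each vertex to one incident edge;
- an undispatchable *monitored* line of weight $\xi$ between any two distinct edges that are consecutive at a vertex.

Monitored lines have output weight 1, and all other lines have output weight $\xi$. If the cyclic orders come from a plane drawing of $H$, the grid is planar. With uniform ratios, (2) shows that $\|G_S\|_{\mathcal H_2}^2$ is a fixed multiple of $J(S)$.

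If $S$ connects all edge buses, each line contributes at most $n$ to $J(S)$, so $J(S)\le n^2$. Otherwise some monitored line joins different components of $S$. Its ends are separated by a cut of weight at most $n\xi$, so $J(S)\ge1/(n\xi)>n^{c+2}$. An algorithm as in (a) or (b) must therefore connect the edge buses whenever $k$ lines can do so.

A tree of dispatchable lines through all edge buses has $|E(H)|+|X|-1$ lines, where its vertex buses $X$ form a connected vertex cover of $H$. Conversely, every connected vertex cover gives such a tree. By trying every $k$, an algorithm as in (a) would find a minimum connected vertex cover of a planar graph. This is NP-hard (Garey and Johnson, 1977).

For (b), take a cubic graph $H_0$ on $v$ vertices. Form $H$ by adding a vertex adjacent to all others and attaching a leaf to it. The minimum connected vertex cover of $H$ is one larger than the minimum vertex cover of $H_0$, which has size at least $v/2$. Also $m=5v+2\le6v$. The algorithm would thus approximate vertex cover in cubic graphs within $1+12\varepsilon_0$. This is NP-hard for small $\varepsilon_0$ (Alimonti and Kann, 2000).

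*Proof of (c).* It is NP-hard to decide whether $k$ of the positive integers $b_1,\dots,b_m$ sum to $b$. Add the same large number to each $b_i$, and $k$ times that number to $b$. Then the $b_i$ lie within a factor 2 of each other, and every subset with sum $b$ has $k$ members.

Take two load buses $x$ and $y$, joined by an undispatchable line of weight 1 and by dispatchable lines of weights $b_i/b$. Their total weight $w$ equals 2 exactly when $S$ solves the instance. With a large constant $\beta$, attach three generators:

- the reference generator to $x$, with line weight 1;
- generator 1 to $y$, with line weight 2 and inertia 1;
- generator 2 to $x$, with line weight $\beta$ and inertia $\beta$.

Set $d_x=1$, $d_y=\zeta^2$, $d_1=\zeta$ and $d_2=\beta\zeta$, with $\zeta$ small. Let $\Lambda_i/d_i$ equal $\rho$ at $x$ and 1 elsewhere.

Let $\theta(t)$ be the response of (1) to a unit power impulse at generator 1. This impulse injects energy $1/2$, so the numbers $\pi_i=2d_i\int_0^\infty\dot\theta_i^2\,dt$ sum to 1. The matrix $A(\omega)=L_S+\mathrm i\omega D-\omega^2M$ is symmetric. By Parseval's identity, the frequency variance of generator 1 is therefore

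$$\sum_i\Lambda_i\int_0^\infty\dot\theta_i^2\,dt=\tfrac12\big(1+(\rho-1)\pi_x\big). \tag{10}$$

*Suppose $w=2$.* The vector $v$ with $(v_1,v_y,v_x,v_2)=(1,\frac12,0,-\frac1\beta)$ satisfies $L_Sv=Mv$. Let $z$ be the unit impulse response of $\ddot z+\zeta\dot z+z$, so that $\int\dot z^2=1/(2\zeta)$. Then $\tilde\theta=\theta-zv$ is the response to a unit impulse at generator 2 together with the input $-\frac12\zeta^2\dot z$ at $y$. Its energy balance gives

$$\sum_id_i\int\dot{\tilde\theta}_i^2=\frac1{2\beta}-\frac{\zeta^2}2\int\dot z\,\dot{\tilde\theta}_y\le\frac1{2\beta}+\zeta^2\int\dot{\tilde\theta}_y^2+\frac\zeta{32}.$$

Since $\tilde\theta_x=\theta_x$, we obtain $\pi_x\le1/\beta+\zeta/16$.

*Suppose $w\ne2$.* We show that $A(\omega)$ is invertible for all real $\omega$, even at $\zeta=0$. A null vector $v$ requires $\omega\ne0$ and $v^*Dv=0$, hence $\zeta=0$ and $v_x=0$. Rows $x$ and $y$ then give $wv_y+\beta v_2=0$ and $(w+2)v_y=2v_1$, so $v_1$, $v_2$ and $v_y$ are all nonzero. Row 2 forces $\omega^2=1$, and row 1 forces $w=2$, a contradiction.

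Eliminating the load buses shows that the column of $A(\omega)^{-1}$ for generator 1 is $O(\omega^{-2})$ at infinity, uniformly for $0\le\zeta\le1$. So all $\int\dot\theta_i^2$ stay bounded as $\zeta\to0$, and $\pi_x\to1$.

By Cramer's rule for the Lyapunov equation, $\pi_x$ is a ratio of integer polynomials in $\zeta$. Their degrees are bounded, and their coefficients have polynomial bit length, uniformly in $S$. Hence a single $\zeta\le1/\beta$ of polynomial bit length ensures $\pi_x\ge1-1/\beta$ for all $S$ with $w\ne2$.

Finally, let all output weights be 1 except $W_{2,1}$. By (2), the terms with weight 1 contribute at most a polynomial in $n$. Choose $\beta$ and then $W_{2,1}$ large. By (10), every set with $w\ne2$ then has squared norm more than $\rho'$ times that of any set with $w=2$. The algorithm would thus decide the subset-sum instance. ∎

**Remark 3.** Part (c) uses exact tuning of a mode and exponentially small damping. It does not exclude better factors when all modes are well damped.

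## 7. Conclusion

With an exact budget, $\mathcal H_2$-norm transmission switching is hard to approximate within any fixed power of the grid size, even on planar grids. With fixed line weights, uniform disturbance-to-damping ratios and any fixed fraction of the remaining lines as spares, it can be solved to inverse-polynomial accuracy on minor-free grids in time quasi-polynomial in $nU$. For non-uniform ratios, the threshold in this setting is $\overline\lambda/\underline\lambda$, unless NP has quasi-polynomial algorithms.

It remains open whether the running time can be made polynomial, and whether $\varepsilon k$ spare lines suffice when $k$ is much smaller than $m$. Line limits and the exact dependence on the operating point also remain to be included.
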